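\documentclass{amsart}

\usepackage{amsfonts,amssymb}
\usepackage{amsmath}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}{Definition}

\newcommand{\one}{\mathbf{1}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\eps}{\varepsilon}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}

\begin{document}

\title[Riccati equations in nearly linear time]
{Maximum-norm approximation in nearly linear time for algebraic
Riccati equations associated with regular {\it M\/}-matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Let the coefficients of an algebraic Riccati equation form a regular
$M$-matrix $K$ of order $N$ with at most $s\ge N$ nonzero entries, scaled to
have nonnegative row sums. We give a randomized doubling algorithm that
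computes a sparse approximation $X$ of the minimal nonnegative solution $\Phi$
in $\wt O(s+N\eps^{-4})$ exact arithmetic operations. For every vector $b$
fixed in advance, $\|(X-\Phi)b\|_\infty\le\eps\|b\|_\infty$ with high
probability. The notation $\wt O$ hides powers of the logarithms of $N$,
$1/\eps$ and a given bound on the condition number of $K$, which is defined
through the group inverse. The matrix $K$ may be nonsymmetric, singular,
reducible and critical, and no low-rank structure is assumed. The algorithm
also approximates the first passage probabilities of the associated fluid model
from any given level. The proof rests on an entropy estimate, which controls
the effect of random sparsification on every row of an arbitrarily long product
of substochastic matrices.
\end{abstract}

\maketitle

\section{Introduction}

This paper is about the cost of solving the algebraic Riccati equation
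\begin{equation}\label{NARE}
XCX-XD-AX+B=0
\end{equation}
for a real $m\times n$ matrix $X$, when
\begin{equation}\label{Mm}
K=\begin{bmatrix} D&-C\\ -B&A\end{bmatrix}
\end{equation}
is a large sparse $M$-matrix. We put $N=m+n$, and $s\ge N$ is an upper bound on
the number of nonzero entries of $K$.

Inequalities and absolute values of matrices are understood entrywise. We write
$\one$ for a vector of ones, $\|\cdot\|$ for the $\infty$-norm, and
$\|\cdot\|_2$ for the spectral norm. A matrix $P\ge0$ is substochastic if
$P\one\le\one$. A square matrix $K$ with nonpositive off-diagonal entries is a
\emph{regular $M$-matrix} if $Kv\ge0$ for some $v>0$. This class was brought
into the study of \eqref{NARE} by Guo \cite{guo13}. It contains the nonsingular
and the irreducible singular $M$-matrices treated in \cite{guo01}, and also the
negatives of all generators of finite Markov chains. We take $v$ as given and
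replace $K$ by $\diag(v)^{-1}K\diag(v)$. Thus we assume throughout that
\[
K\one\ge0 .
\]

By \cite[Theorem 2 and Proposition 4]{guo13}, the equation \eqref{NARE} then
has a minimal nonnegative solution $\Phi$, which is substochastic. Hence
$R=D-C\Phi$ is an $M$-matrix with $R\one\ge0$. We define
\begin{equation}\label{Gam}
\Gamma(y)=\begin{bmatrix} I_n\\ \Phi\end{bmatrix}e^{-yR},\qquad y\ge0 .
\end{equation}
This matrix is the object of interest in fluid models \cite{roge94}. A Markov
chain with generator $-K$ drives a level, which falls at unit speed in the
first $n$ states and rises at unit speed in the others. Then $\Gamma(y)_{ij}$
is the probability that, starting from state $i$ and level $y$, the level first
passes below zero while the chain is in state $j$.

The standard solvers are the doubling algorithms \cite{glx06,wwl12,ngpo15},
whose theory was extended to reducible singular matrices in
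\cite{guo13,lugu15,gulu16}. Their iterates are dense even for sparse $K$, and a
step costs $O(N^3)$ operations with conventional matrix multiplication. Methods
for large equations rely on low-rank or hierarchical structure; see
\cite{gcl20} and, for related quadratic equations, \cite{kkm19}. Simulation of
the fluid model needs no structure, but it pays for every jump of the chain,
and in the critical case the expected number of jumps is infinite.

We show that for every regular $M$-matrix a sparse approximation $X$ of
$\Gamma(y)$, and in particular of $\Phi$, can be computed in $s+N\eps^{-4}$
operations up to logarithmic factors (Theorem \ref{main}). For each fixed $b$
we have $\|(X-\Gamma(y))b\|\le\eps\|b\|$ with high probability. So the
probability of first passage through a prescribed set of states is obtained
with additive error $\eps$ for all initial states at once. The level $y$ and a
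given bound $\kappa\ge\|K\|\,\|K^\#\|$, where $K^\#$ is the group inverse,
enter the cost only through their logarithms. The drift and the stationary
distributions do not enter at all. We know of no published method that achieves
this accuracy for general sparse $K$ at a cost that is subquadratic in $N$ and
polylogarithmic in $\kappa$.

Our algorithm thins out the matrices of a doubling iteration by random
sampling. Alternating squaring with sparsification is an idea of Peng and
Spielman \cite{pesp14} for symmetric linear systems, and it was carried over to
directed graphs by Cohen et al.\ \cite{ckp17}. The closest earlier result is
that of Ahmadinejad, Peebles, Pyne, Sidford and Vadhan \cite{appsv23}, who
sparsify powers of an irreducible stochastic matrix in nearly linear time.

In these works the error is measured by quadratic forms weighted by a
stationary distribution $\pi$. Passing from such a bound to a bound for the
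initial state $i$ loses the factor $\pi_i^{-1/2}$. This factor is at least
$\sqrt N$ for some $i$, and compensating for it makes the matrices dense again.
For the reducible matrices of \cite{guo13} the situation is worse: $K^T$ need
not be regular, and $\pi$ may vanish on every row of $\Phi$. Regularity
controls only the $\infty$-norm, and we need an error analysis in that norm.
It is provided by Theorem \ref{stab}, where the loss is $\log(1/\pi_i)$ in
place of $\pi_i^{-1/2}$. A logarithmic loss also lets us replace $\pi$ by
artificial weights, which exist after an arbitrarily small shift of $K$.

All operation counts refer to exact real arithmetic, with comparisons and
random numbers at unit cost. The letters $\eps,\zeta\in(0,1/2)$ denote an
accuracy and a failure probability. Constants in $O(\cdot)$ are absolute.

\section{Stability of products of substochastic matrices}

In this section we perturb the factors of a long product, and we bound the
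effect on a single row independently of the number of factors.

\begin{defn}
Let $\pi>0$ and $\pi'>0$ be vectors of weights for the rows and the columns of
a matrix $P$. We call $P$ balanced if it is substochastic and
$\pi^TP\le\pi'^{\,T}$. The matrix $\diag(\pi)P$ is called the flow of $P$.
\end{defn}

Direct sums of balanced matrices are balanced. So are products, when the column
weights of one factor are the row weights of the next.

Let $Y\ge0$ have positive row sums $r_i$ and column sums $c_j$. For a matrix
$Z$ of the same size we write
$Z^\natural=\diag(r)^{-1/2}Z\diag(c)^{-1/2}$. The largest singular value of
$Y^\natural$ is $1$.

\begin{defn}
The matrix $Y$ is $\lambda$-expanding, where $0<\lambda\le1$, if the remaining
singular values of $Y^\natural$ are at most $1-\lambda$. Given a vector $f$, a
matrix $\wt Y\ge0$ is a $(\delta,f)$-approximation of $Y$ if it has the same
row and column sums as $Y$ and
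\begin{equation}\label{appr}
\|(\wt Y-Y)^\natural\|_2\le\delta,\qquad |(\wt Y-Y)f|\le\delta r .
\end{equation}
If $Y$ has zero rows or columns, these notions are applied after deleting them.
\end{defn}

Both notions are unaffected when the matrices are multiplied by a positive
scalar. A nonnegative matrix of rank one is $1$-expanding. If $Y$ is
$\lambda$-expanding, then the normalized Laplacian of the bipartite graph with
edge weights $Y_{ij}$ has spectral gap at least $\lambda$. In other words, for
any vectors $a$ and $a'$ there is a number $\bar a$ with
\begin{equation}\label{poin}
\sum_i r_i(a_i-\bar a)^2+\sum_j c_j(a'_j-\bar a)^2
\le\frac1\lambda\sum_{i,j}Y_{ij}(a_i-a'_j)^2 .
\end{equation}

The first condition in \eqref{appr} is the usual one in spectral
sparsification. The second concerns a single vector $f$. Together they give the
following estimate.

\begin{lem}\label{local}
Let the vectors $g,f$ be indexed by the rows of $Y$ and $g',f'$ by its columns,
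with the entries of $f$ and $f'$ in $[0,1]$. Let $\wt Y$ be a
$\lambda$-expanding $(\delta,f')$-approximation of $Y$, and put
\[
z=(\wt Y-Y)f',\quad
\mathcal G=\sum_{i,j}\wt Y_{ij}(g_i-g'_j)^2,\quad
\mathcal V=\sum_{i,j}\wt Y_{ij}\,g_i^2\,(f_i-f'_j)^2 .
\]
Then, both for $\varphi=\one$ and for $\varphi=f$,
\[
\Big|\sum_i g_i^2\varphi_iz_i\Big|\le6\delta\lambda^{-2}(\mathcal G+\mathcal V).
\]
\end{lem}

\begin{proof}
Apply \eqref{poin}, with $\wt Y$ in place of $Y$, to the pairs $(g,g')$ and
$(f,f')$. With the resulting numbers $\bar g$ and $\bar f$, put
\[
\alpha=\sum_ir_i(g_i-\bar g)^2,\qquad
\beta=\bar g^2\Big(\sum_ir_i(f_i-\bar f)^2+\sum_jc_j(f'_j-\bar f)^2\Big).
\]
Then $\alpha\le\mathcal G/\lambda$. Since
$\bar g^2\le2g_i^2+2(g_i-\bar g)^2$ and $|f_i-f'_j|\le1$, we also have
\[
\beta\le\frac1\lambda\sum_{i,j}\wt Y_{ij}\,\bar g^2(f_i-f'_j)^2
\le\frac2\lambda(\mathcal V+\alpha).
\]
The column sums of $\wt Y-Y$ vanish, so $\sum_iz_i=0$. Its row sums vanish, so
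$z=(\wt Y-Y)(f'-\bar f\one)$. Therefore \eqref{appr} gives
\[
\bar g^2\sum_i z_i^2/r_i\le\delta^2\beta,\qquad |z_i|\le\delta r_i .
\]
Let $\bar\varphi=1$ if $\varphi=\one$, and $\bar\varphi=\bar f$ otherwise. We
multiply the identity
\[
g_i^2\varphi_i=\bar g^2\bar\varphi+(g_i-\bar g)^2\varphi_i
+2\bar g(g_i-\bar g)\varphi_i+\bar g^2(\varphi_i-\bar\varphi)
\]
by $z_i$ and sum over $i$. The first term contributes $0$, and the second at
most $\delta\alpha$ in absolute value. By the Cauchy--Schwarz inequality, the
third and the fourth contribute at most $2\delta\sqrt{\alpha\beta}$ and
$\delta\beta$. The total is at most $2\delta(\alpha+\beta)$, and
$\alpha+\beta\le3\lambda^{-2}(\mathcal G+\mathcal V)$.
\end{proof}

Along a product, the quantities $\mathcal G$ will add up to at most an entropy,
and the quantities $\mathcal V$ to roughly the variance of a bounded
martingale. Entropy increments are used in a related way to study harmonic
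functions in \cite{bdky15}. Charging the errors of the factors to a bounded
total weight is familiar from the analysis of regular branching programs
\cite{brry14}.

\begin{thm}\label{stab}
For $t=1,\dots,\ell$, let $P_t$ and $\wt P_t$ be balanced with row weights
$\pi_{t-1}$ and column weights $\pi_t$. Let $0\le b\le\one$ and
$f_t=P_{t+1}\cdots P_\ell\,b$. Suppose that the flows of $P_t$ and $\wt P_t$
have the form
\[
Y_{t,0}+\sum_{a\ge1}Y_{t,a}\qquad\text{and}\qquad
Y_{t,0}+\sum_{a\ge1}\wt Y_{t,a},
\]
where $Y_{t,0}\ge0$ and each $\wt Y_{t,a}$ is a $\lambda$-expanding
$(\delta,f_t)$-approximation of $Y_{t,a}$. If $\delta\le\lambda^2/24$, then for
every row index $x$
\[
\big|(\wt P_1\cdots\wt P_\ell\,b-P_1\cdots P_\ell\,b)_x\big|
\le\frac{12\delta}{\lambda^2}
\Big(2+\log\Big(1+\frac{\one^T\pi_\ell}{\pi_0(x)}\Big)\Big).
\]
\end{thm}

\begin{proof}
We scale all weights so that $\one^T\pi_\ell=1$, and we put
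$\Lambda=\log(1+1/\pi_0(x))$. Let $p_0$ be the $x$th unit vector and
$p_t^T=p_{t-1}^T\wt P_t$. With entrywise operations, define
\[
h_t=p_t/\pi_t,\qquad g_t=\sqrt{\one+h_t},\qquad w_t=\pi_tg_t^2=\pi_t+p_t .
\]
Let $Q_t$ be the flow of $\wt P_t$, and put
$z_t=\diag(\pi_{t-1})(\wt P_t-P_t)f_t$. Then $\one^Tz_t=0$. The error to be
estimated is
\begin{equation}\label{tele}
p_\ell^Tf_\ell-p_0^Tf_0=\sum_t p_{t-1}^T(\wt P_t-P_t)f_t
=\sum_t h_{t-1}^Tz_t=\sum_t(g_{t-1}^2)^Tz_t .
\end{equation}
We define
\begin{align*}
\mathcal G&=\sum_t\sum_{i,j}Q_t(i,j)\,\big(g_{t-1}(i)-g_t(j)\big)^2,\\
\mathcal V&=\sum_t\sum_{i,j}Q_t(i,j)\,g_{t-1}(i)^2\big(f_{t-1}(i)-f_t(j)\big)^2,
\end{align*}
and $\gamma=6\delta\lambda^{-2}\le1/4$. Summing Lemma \ref{local} over $t$ and
$a$, we obtain
\begin{equation}\label{two}
\Big|\sum_t(g_{t-1}^2)^Tz_t\Big|\le\gamma(\mathcal G+\mathcal V),\qquad
\Big|\sum_t(g_{t-1}^2f_{t-1})^Tz_t\Big|\le\gamma(\mathcal G+\mathcal V).
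\end{equation}

We first show that $\mathcal G\le\Lambda$. For $a\ge0$ let
$\psi(a)=(1+a)\log(1+a)-a$. Then $0\le\psi(a)\le a\log(1+a)$. The inequality
$\log\xi\ge2(1-\xi^{-1/2})$ shows that
\begin{align}\label{breg}
\psi(a)-\psi(a')-\psi'(a')(a-a')
&=(1+a)\log\frac{1+a}{1+a'}-(a-a')\\
&\ge\big(\sqrt{1+a}-\sqrt{1+a'}\big)^2 .\notag
\end{align}
Fix $t$ and a column $j$. Since $\wt P_t$ is balanced, the number
$q=\pi_t(j)-\sum_iQ_t(i,j)$ is nonnegative. Moreover $h_t(j)$ is the weighted
mean of the numbers $h_{t-1}(i)$, with weights $Q_t(i,j)$, and of the number
$0$, with weight $q$. We take $a'=h_t(j)$ in \eqref{breg} and sum over these
values of $a$ with these weights. The linear terms cancel and $\psi(0)=0$, so
\[
\sum_iQ_t(i,j)\big(g_{t-1}(i)-g_t(j)\big)^2
\le\sum_iQ_t(i,j)\psi(h_{t-1}(i))-\pi_t(j)\psi(h_t(j)).
\]
As $Q_t\one\le\pi_{t-1}$, the sum of the right-hand side over $j$ is at most
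$\pi_{t-1}^T\psi(h_{t-1})-\pi_t^T\psi(h_t)$. Summation over $t$ gives
\[
\mathcal G\le\pi_0^T\psi(h_0)=\pi_0(x)\,\psi(1/\pi_0(x))\le\Lambda .
\]

We next estimate $\mathcal V$. Since $\wt P_t$ is substochastic and
$\wt P_tf_t=f_{t-1}+z_t/\pi_{t-1}$,
\[
\sum_j\wt P_t(i,j)\big(f_t(j)-f_{t-1}(i)\big)^2
\le(\wt P_tf_t^2)(i)-f_{t-1}(i)^2-2f_{t-1}(i)\frac{z_t(i)}{\pi_{t-1}(i)} .
\]
We multiply by $w_{t-1}(i)$, use $w_{t-1}^T\wt P_t\le w_t^T$, and sum over $i$
and $t$. With the second inequality in \eqref{two}, this yields
\[
\mathcal V\le w_\ell^Tf_\ell^2-2\sum_t(g_{t-1}^2f_{t-1})^Tz_t
\le2+\tfrac12(\mathcal G+\mathcal V).
\]
Hence $\mathcal G+\mathcal V\le2(2+\Lambda)$. The result follows from
\eqref{tele} and the first inequality in \eqref{two}.
\end{proof}

Theorem \ref{stab} is deterministic and assumes no independence between the
perturbations of different factors. This is essential below, where one sampled
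matrix occurs in a very large number of factors. It is equally important that
the vectors $f_t$ are defined by the unperturbed factors.

\section{Sparse evaluation of products and direct sums}

The sampling and patching procedure in the next lemma, and its spectral
analysis, come from \cite{ckp17}. We add the observation that it also gives the
second condition in \eqref{appr}.

\begin{lem}\label{samp}
Let $Y\ge0$ have $\nu$ nonzero rows and columns in total, and let $d\ge1$ be an
integer. One can generate a random matrix $\wt Y\ge0$ with at most $(d+1)\nu$
nonzero entries and with the same row and column sums as $Y$, such that the
following holds. For $0<\delta\le1$ and any fixed finite set $\mathcal F$ of
vectors with entries in $[0,1]$, the matrix $\wt Y$ is a
$(\delta,f)$-approximation of $Y$ for all $f\in\mathcal F$, except with
probability
\[
3\nu(|\mathcal F|+1)\exp(-\delta^2d/48).
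\]
If $Y$ is given by its nonzero entries, or as the outer product of two
nonnegative vectors, the cost is $O(d\nu\log\nu)$ plus a constant times the
length of this description.
\end{lem}

\begin{proof}
Start from $Z=0$ and repeat the following step $d\nu$ times independently.
Choose one of the $\nu$ rows and columns uniformly, choose a position $(i,j)$
in it with probability proportional to $Y_{ij}$, and add
\[
w_{ij}=\frac1{d\,(r_i^{-1}+c_j^{-1})}\le\frac{\min\{r_i,c_j\}}d
\]
to $Z_{ij}$. The position $(i,j)$ has probability
$Y_{ij}(r_i^{-1}+c_j^{-1})/\nu$, so $\EE Z=Y$. After partial sums have been
tabulated, a step costs $O(\log\nu)$ for either description of $Y$.

Put $\delta'=\delta/4$. Each of the numbers $(Zf)_i/r_i$ with
$f\in\mathcal F\cup\{\one\}$, and each of the numbers $(Z^T\one)_j/c_j$, is a
sum of independent variables in $[0,1/d]$ with total mean at most $1$. By
Bernstein's inequality, it differs from its mean by more than $\delta'$ with
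probability at most $2\exp(-\delta'^2d/3)$.

The independent summands $W$ of $Z^\natural$ satisfy $\|W\|_2\le1/(2d)$. The
matrix $\sum\EE\,WW^T$ is diagonal, with entries
$\sum_jY_{ij}w_{ij}/(r_ic_j)\le1/d$, and the same bound holds for
$\sum\EE\,W^TW$. The matrix Bernstein inequality \cite[Theorem 1.6]{trop12}
therefore gives
\[
\PP\big(\|(Z-Y)^\natural\|_2>\delta'\big)
\le\nu\exp\Big(-\frac{\delta'^2/2}{1/d+\delta'/(3d)}\Big)
\le\nu\exp(-\delta'^2d/3).
\]

Let $a\ge1$ be minimal such that $Z/a$ has row sums at most $r$ and column sums
at most $c$. The deficits of the rows and of the columns have the same total.
The northwest corner rule produces a matrix $Z'\ge0$ with at most $\nu$ nonzero
entries whose row and column sums are these deficits. We put $\wt Y=Z/a+Z'$.

Suppose that none of the deviations above occurs. Then $a\le1+\delta'$, and the
deficits are at most $2\delta'r$ and $2\delta'c$. Hence
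$\|(Z')^\natural\|_2\le2\delta'$ and $0\le Z'f\le2\delta'r$. Both inequalities
in \eqref{appr} now follow from
$\wt Y-Y=(Z-Y)/a-(1-1/a)Y+Z'$.
\end{proof}

We also need expander decompositions. By \cite[Theorem 1.2]{sawa19}, given a
graph with $z$ edges and $0<\phi<1$, a randomized algorithm finds with high
probability, in $O(z\phi^{-1}\log^4z)$ operations, a partition of the vertices
such that every part induces a subgraph of conductance at least $\phi$ and only
$O(\phi z\log^3z)$ edges join different parts. The following consequence is
standard.

\begin{lem}\label{deco}
Let $Y\ge0$ have at most $N\ge2$ rows and at most $N$ columns. Suppose that it
has $z$ nonzero entries, whose ratios are at most $2^L$ with
$L\ge\log(N/\zeta)$. With probability at least $1-\zeta$, and in
$(z+N)L^{O(1)}$ operations, $Y$ can be written as a sum of
$2\lambda$-expanding matrices with disjoint supports. Here
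$1/\lambda=O(\log^6N)$, and the numbers of nonzero rows and columns of the
summands add up to $O(NL\log N)$.
\end{lem}

\begin{proof}
Sort the nonzero entries into $O(L)$ classes, within which they differ by at
most a factor $2$. Regard each class as an unweighted bipartite graph. For a
suitable $\phi$ of order $\log^{-3}N$, the quoted algorithm places at least half
of the edges inside parts. We repeat it on the remaining edges, and all edges
are used after $O(\log N)$ rounds. The parts of one round have disjoint vertex
sets. With its weights restored, each part has conductance at least $\phi/2$,
so it is $\phi^2/8$-expanding by Cheeger's inequality. Expansion can be tested
up to a factor $2$ by $L^{O(1)}$ steps of the power method with random starts.
Repeating unsuccessful calls therefore reduces the failure probability to
$\zeta$, with $2\lambda=\phi^2/16$.
\end{proof}

\begin{defn}
A program of length $T$ is a sequence $X_1,\dots,X_T$ of balanced matrices with
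known weights. Each $X_j$ is either an input, given by its nonzero entries, or
the product or the direct sum of two earlier members, from which it inherits
its weights. The weights of an operand may first be multiplied by a positive
scalar. In a product, the column weights of the first factor must equal the row
weights of the second.
\end{defn}

\begin{thm}\label{prog}
Consider a program of length $T$ whose matrices have at most $N\ge2$ rows and
at most $N$ columns, and whose inputs have $s$ nonzero entries in total.
Suppose that any two weights of the same matrix have ratio at most $\omega$,
and put $L=T+\log(N\omega/(\eps\zeta))$. In $(s+N\eps^{-4})L^{O(1)}$ operations
one can compute a random substochastic matrix $\wt X_T$ with
$N\eps^{-2}L^{O(1)}$ nonzero entries such that, for each fixed $b$,
\[
\PP\big(\|(\wt X_T-X_T)b\|>\eps\|b\|\big)\le\zeta .
\]
\end{thm}

\begin{proof}
Let $\lambda\le1/2$ be as in Lemma \ref{deco}, and put
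\[
\delta=\frac{\eps\lambda^2}{72\,T\,(2+\log(1+N\omega))},\qquad
\xi=\frac{\eps}{6TN2^T}.
\]
We use Lemma \ref{samp} with $d$ equal to a sufficiently large constant
multiple of $L/\delta^2$, rounded up. For $j=1,\dots,T$, let $X$ be the input
$X_j$, or the product or direct sum of the computed approximations of the
operands of $X_j$. A product is not formed explicitly. We obtain $\wt X_j$ from
$X$ by the following modifications.
\begin{enumerate}
\item[(a)] If $X$ is a product, its flow is a sum of nonnegative outer
products, one for each column of the first factor. Apply Lemma \ref{samp} to
each of them.
\item[(b)] Delete all entries smaller than $\xi$.
\item[(c)] Decompose the flow by Lemma \ref{deco}, with failure probability
$\zeta/(2T)$, and apply Lemma \ref{samp} to each summand.
\end{enumerate}
No modification increases a row or column sum of the flow, so all matrices
remain balanced. After (b), the ratios of the nonzero entries of the flow are
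at most $\omega/\xi=2^{O(L)}$. Thus (c) leaves $dNL^{O(1)}$ nonzero entries,
and (a) creates at most $d^2NL^{O(1)}$. This gives the stated cost and
sparsity. If a decomposition fails to respect these bounds, we stop and return
the zero matrix.

For the error analysis, let first $0\le b\le\one$. At any moment of the
computation, define the \emph{current value} to be the matrix obtained by
evaluating the rest of the program exactly from the matrices now held. It is
$X_T$ at the start and $\wt X_T$ at the end. We show that each of the at most
$3T$ modifications changes its product with $b$ by at most $\eps/(6T)$.

Consider a modification at step $j$, and condition on all earlier random
choices. In case (c) these include the decomposition, which we assume to have
succeeded. We expand the operations that follow step $j$, using
$U\oplus V=(U\oplus I)(I\oplus V)$. By induction, the current value is a
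product $P_1\cdots P_\ell$ of $\ell\le2^T$ balanced matrices with matching
weights. Each factor has the form $I\oplus U\oplus I$, where $U$ is an earlier
computed matrix, a later input, or the matrix $X$ that is being modified. Every
occurrence of $X$ carries a scalar multiple of the weights of $X_j$. The
modification replaces $X$ in all these occurrences and changes nothing else.

In case (b), each factor changes by at most $N\xi$ in norm. Since the factors
are substochastic, the product changes by at most $2^TN\xi=\eps/(6T)$.

In cases (a) and (c), let $\mathcal F$ consist of the restrictions of the
vectors $f_t=P_{t+1}\cdots P_\ell\,b$ to the columns of $X$, for those $t$ for
which $P_t$ contains $X$. This set has at most $2^T$ elements and does not
depend on the samples about to be drawn. The numbers $\nu$ of all summands add
up to at most $2N^2$. By Lemma \ref{samp} and the choice of $d$, except with
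probability $\zeta/(8T)$, every summand is replaced by a matrix that is a
$(\delta,f)$-approximation of it for all $f\in\mathcal F$. The summands are
$2\lambda$-expanding and $\delta\le\lambda$, so their replacements are
$\lambda$-expanding. Since $\one^T\pi_\ell/\pi_0(x)\le N\omega$, Theorem
\ref{stab} bounds the change by $\eps/(6T)$ in every row $x$.

The total error is therefore at most $\eps/2$. For general $b\ne0$, we apply
this to the positive and negative parts of $b/\|b\|$. The failure probabilities
of the decompositions and of the samples add up to at most $\zeta$.
\end{proof}

To use Theorem \ref{prog} we need weights. They are supplied by the $M$-matrix
solver of \cite[Theorem 2]{ajss19}, run with the directed Laplacian solver of
\cite{ckk18}. For $P\ge0$ of spectral radius less than $1$, it solves a system
with matrix $I-P$ to a prescribed expected relative residual. Its cost is the
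number of nonzero entries of $I-P$, multiplied by powers of the logarithms of
the order, the inverse accuracy, and bounds on the $1$-norm and the
$\infty$-norm of $(I-P)^{-1}$.

\begin{lem}\label{wts}
Let $P\ge0$ have order $N$ and at most $s\ge N$ nonzero entries, and let
$\|P\|\le1-\theta$ with $\theta>0$. With probability at least $1-\zeta$, and in
$s\log^{O(1)}(N/(\theta\zeta))$ operations, one can find $u>0$ such that
$u^TP\le u^T$ and $\max_iu_i/\min_iu_i\le3N/\theta$.
\end{lem}

\begin{proof}
We have $(I-P)^{-1}\ge I$, and the entries of this matrix add up to at most
$N/\theta$. We call the solver for $(I-P)^Tu=\one$ until the residual has norm
at most $1/2$. Then $\frac12\one\le(I-P)^Tu\le\frac32\one$, and so
$1/2\le u_i\le3N/(2\theta)$.
\end{proof}

Before returning to \eqref{NARE}, we note a consequence for Markov chains.
Unlike the result on powers in \cite{appsv23}, it is accurate for every initial
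state, and it needs neither irreducibility nor a lower bound on stationary
probabilities. Its dependence on $\eps$ is worse.

\begin{cor}\label{pow}
Let $P$ be any substochastic matrix of order $N\ge2$ with at most $s\ge N$
nonzero entries, let $k\ge1$ be an integer, and put $L=\log(Nk/(\eps\zeta))$.
In $(s+N\eps^{-4})L^{O(1)}$ operations one can compute a random sparse matrix
$X$ such that, for each fixed $b$, $\|(X-P^k)b\|\le\eps\|b\|$ with probability
at least $1-\zeta$.
\end{cor}

\begin{proof}
Replacing $P$ by $(1-\theta)P$ with $\theta=\eps/(2k)$ changes $P^k$ by at most
$\eps/2$. The new matrix is balanced for the weights of Lemma \ref{wts}, and
binary powering is a program of length $O(\log2k)$. Apply Theorem \ref{prog}.
\end{proof}

\section{Computation of the minimal nonnegative solution}

Since $K\one\ge0$, the matrices $e^{-tK}$ are substochastic and converge to a
projection $\Pi$ as $t\to\infty$. The group inverse
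\[
K^\#=\int_0^\infty(e^{-tK}-\Pi)\,dt
\]
satisfies $KK^\#=I-\Pi$. It equals $K^{-1}$ when $K$ is nonsingular. For
$K\ne0$ we have $\|K\|\,\|K^\#\|\ge1$. This number does not depend on the
partition in \eqref{Mm}, so it is unrelated to the criticality of the equation.

The solution $\Phi$ is not a continuous function of $K$ on the set of regular
$M$-matrices \cite[Section 3]{guo13}. However, the particular perturbation
$K_\eta=K+\eta I$ can be controlled uniformly in the drifts of the recurrent
classes. We denote the corresponding matrices by $\Phi_\eta$, $R_\eta$ and
$\Gamma_\eta(y)$. Note that $R_\eta\one\ge\eta\one$, and that the Riccati
equation for $K_\eta$ can be written as
\begin{equation}\label{inv}
K_\eta\begin{bmatrix}I\\ \Phi_\eta\end{bmatrix}
=\begin{bmatrix}I\\ -\Phi_\eta\end{bmatrix}R_\eta .
\end{equation}

\begin{lem}\label{reg}
If $\|K\|=1$ and $\|K^\#\|\le\kappa$, then for all $y\ge0$ and $\eta>0$
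\[
\|\Gamma(y)-\Gamma_\eta(y)\|=O\big((\kappa+y)\eta^{1/7}\big).
\]
\end{lem}

\begin{proof}
Let $x_t$ be the Markov chain with generator $-K$, which is killed at the rates
$K\one$. Let $c$ be the vector with $n$ entries $-1$ followed by $m$ entries
$1$, and let $y_t=y+\int_0^tc(x_{t'})\,dt'$. Put $\tau=\inf\{t:y_t<0\}$, with
$\tau=\infty$ if the chain is killed first. By \eqref{inv},
$\diag(c)\Gamma_\eta'(y)=K_\eta\Gamma_\eta(y)$. Hence
$e^{-\eta t}\Gamma_\eta(y_t)_{x_t,j}$, set to zero after killing, is a bounded
martingale up to time $\tau$. Optional stopping gives
\begin{equation}\label{rep}
\Gamma_\eta(y)_{ij}=\EE_i\big[e^{-\eta\tau};\ \tau<\infty,\ x_\tau=j\big].
\end{equation}

The matrix $\Phi$ makes the left-hand side of the Riccati equation for $K_\eta$
equal to $-2\eta\Phi\le0$. By \cite[Lemma 1]{guo13}, the minimal solution lies
below every nonnegative matrix with this property, so $\Phi_\eta\le\Phi$. By
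\eqref{rep}, $\Phi_\eta$ increases as $\eta$ decreases to $0$. Its limit solves
\eqref{NARE} and must therefore be $\Phi$. Thus \eqref{rep} also holds for
$\eta=0$.

We may assume $\eta<1$. With $a=\eta^{2/7}$ and $t_0=a^{-3}$, we obtain
\[
\|\Gamma(y)-\Gamma_\eta(y)\|\le2\eta t_0+\max_i\PP_i(2t_0<\tau<\infty),
\qquad \eta t_0=\sqrt a .
\]
Let $\sigma$ be the first time at which the chain is killed or is in a
recurrent class. The indicator vector of the transient states is annihilated by
$\Pi$, so $\EE_i\sigma\le\kappa$. Hence $\PP_i(\sigma>t_0)\le\kappa a^3$, and
the level at time $\sigma$ is at most $y+\sigma$. By the strong Markov
property, it suffices to prove that
\begin{equation}\label{tail}
\PP(t_0<\tau<\infty)=O\big((\kappa+z)\sqrt a\big)
\end{equation}
when the chain starts in a recurrent class at a level $z\ge0$. We may assume
that $(\kappa+z)\sqrt a\le1/8$, since otherwise there is nothing to prove.

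On this class, $\Pi c$ has a constant value $\mu\in[-1,1]$. The vector
$g=K^\#c$ satisfies $\|g\|\le\kappa$ and $Kg=c-\Pi c$. Therefore
\[
M_t=y_t+g(x_t)-\mu t
\]
is a martingale with jumps of size at most $2\kappa$. In state $i$, its
predictable quadratic variation grows at the rate
$q_i=\sum_{j\ne i}|K_{ij}|(g_j-g_i)^2$. Since $\sum_{j\ne i}|K_{ij}|\le1$, the
Cauchy--Schwarz inequality gives
\[
(1-|\mu|)^2\le(Kg)_i^2\le q_i\le4\kappa^2 .
\]

Suppose first that $|\mu|>a$. If $t_0<\tau<\infty$, then
$|M_\tau-M_0|\ge a\tau-z-2\kappa\ge a\tau/2$. By Doob's inequality, this
happens with $\tau\in[2^jt_0,2^{j+1}t_0]$ with probability at most
$32\kappa^22^{-j}/(a^2t_0)$. The sum over $j\ge0$ is
$64\kappa^2a\le8\kappa\sqrt a$.

Suppose now that $|\mu|\le a$. Then $q_i\ge1/2$, and the martingale
$M'_t=M_t+\kappa+1$ is nonnegative for $t\le\min\{\tau,1/a\}$. Its initial
value is at most $z_0=3(\kappa+z)<a^{-1/2}$. Let $\tau'$ be the minimum of
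$\tau$, $1/a$, and the first time at which $M'_t\ge a^{-1/2}$. Then
$M'_{\tau'}\le2a^{-1/2}$, and optional stopping gives
\[
\PP(M'_{\tau'}\ge a^{-1/2})\le z_0\sqrt a,\qquad
\tfrac12\EE\tau'\le\EE(M'_{\tau'})^2\le2a^{-1/2}z_0 .
\]
The second inequality implies $\PP(\tau'=1/a)\le4z_0\sqrt a$. Thus
$\PP(\tau>1/a)\le5z_0\sqrt a$, and \eqref{tail} follows because $t_0\ge1/a$.
\end{proof}

The doubling algorithm uses matrix inversions, which are not operations of a
program. We remove them by repeated squaring. For a nonnegative matrix $U$ in
$2\times2$ block form, with square diagonal blocks and $\|U_{22}\|<1$, put
\[
\mathcal A(U)=(I-U_{22})^{-1}U_{21},\qquad
\mathcal T(U)=U_{11}+U_{12}\mathcal A(U).
\]
Let $U^{(q)}$ be the result of $q$ applications of the map
\begin{equation}\label{elim}
U\longmapsto U^{(1)}=
\begin{bmatrix}
U_{11}+\frac12U_{12}U_{21}&\frac12U_{12}(I+U_{22})\\[2pt]
(I+U_{22})U_{21}&U_{22}^2
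\end{bmatrix}.
\end{equation}
This is a block form of the squaring identity of \cite{pesp14}. Similar partial
eliminations are used in \cite{klp16,peso22}.

\begin{lem}\label{el}
Let $0<\theta<1$, $U\ge0$ and $\|U\|\le1-\theta$.
\begin{enumerate}
\item[\rm (i)] We have $\|\mathcal A(U)\|\le1$ and
$\|\mathcal T(U)\|\le1-\theta$. On the set of such $U$, both maps have
Lipschitz constant at most $1/\theta$.
\item[\rm (ii)] We have $0\le U^{(q)}_{11}\le\mathcal T(U)$, and both
$\|\mathcal T(U)-U^{(q)}_{11}\|$ and $\|\mathcal A(U)-U^{(q)}_{21}\|$ are at
most $2^{-q}/\theta$.
\item[\rm (iii)] If $U$ is balanced, with weights $(\alpha,\beta)$ for both rows
and columns, then $U^{(q)}$ is obtained from $U$ by $O(q)$ steps of a program,
and it has the weights $(\alpha,2^{-q}\beta)$. The additional inputs have at
most two nonzero entries in each row.
\end{enumerate}
\end{lem}

\begin{proof}
The inequality $U_{21}\one\le(I-U_{22})\one$ gives $\mathcal A(U)\one\le\one$,
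and the bound on $\mathcal T(U)$ follows. If $V$ is a second such matrix and
$\Delta=U-V$, then
\begin{align*}
\mathcal A(U)-\mathcal A(V)
&=(I-U_{22})^{-1}\big(\Delta_{21}+\Delta_{22}\mathcal A(V)\big),\\
\mathcal T(U)-\mathcal T(V)
&=\Delta_{11}+\Delta_{12}\mathcal A(V)
+U_{12}\big(\mathcal A(U)-\mathcal A(V)\big).
\end{align*}
The norms are at most $\|\Delta\|/\theta$ and
$(1+(1-\theta)/\theta)\|\Delta\|$, which proves (i).

From $\mathcal A(U)=U_{21}+U_{22}\mathcal A(U)$ we see that \eqref{elim}
preserves $\mathcal A$ and $\mathcal T$. Hence
\[
\mathcal T(U)-U^{(q)}_{11}=U^{(q)}_{12}\mathcal A(U),\qquad
\mathcal A(U)-U^{(q)}_{21}=U_{22}^{2^q}\mathcal A(U).
\]
Here $U^{(q)}_{12}=2^{-q}U_{12}\sum_{0\le i<2^q}U_{22}^i$, and
$(1-\theta)^{2^q}\le2^{-q}/\theta$. This proves (ii).

For (iii), direct multiplication shows that
\[
U^{(1)}=
\begin{bmatrix}\frac12I&0&\frac12I\\ 0&I&0\end{bmatrix}
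(U\oplus I)
\begin{bmatrix}0&0&I\\ 0&I&0\\ I&0&0\end{bmatrix}
(U\oplus I)
\begin{bmatrix}I&0\\ 0&I\\ I&0\end{bmatrix}.
\]
All five factors are balanced if we use the weights $(\alpha,\beta/2)$ at the
two ends and $\frac12(\alpha,\beta,\alpha)$ in between.
\end{proof}

We can now prove the main result.

\begin{thm}\label{main}
Let $K\ne0$ in \eqref{Mm} be an $M$-matrix of order $N$ with $K\one\ge0$ and
with at most $s\ge N$ nonzero entries. Let $\kappa\ge\|K\|\,\|K^\#\|$ and
$y\ge0$ be given, and put
\[
L=\log\frac{N\kappa\,(1+y\|K\|)}{\eps\zeta}.
\]
In $(s+N\eps^{-4})L^{O(1)}$ operations one can compute a random substochastic
$N\times n$ matrix $X$ with $N\eps^{-2}L^{O(1)}$ nonzero entries such that, for
each fixed $b\in\mathbb R^n$,
\[
\PP\big(\|(X-\Gamma(y))b\|>\eps\|b\|\big)\le\zeta .
\]
For $y=0$, the last $m$ rows of $X$ approximate the minimal nonnegative
solution $\Phi$ of \eqref{NARE} in this sense.
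\end{thm}

\begin{proof}
It suffices to obtain the error $O(\eps)$ and the failure probability $2\zeta$.
We rescale $K$ and $y$ so that $\|K\|=1$. Then $\|R\|\le1$, and $\Gamma$ is
$1$-Lipschitz in $y$. So we may assume that $y\ge\eps$. We put
$\eta=(\eps/(\kappa+y))^7$. By Lemma \ref{reg},
$\|\Gamma(y)-\Gamma_\eta(y)\|=O(\eps)$.

Let $k\ge0$ be the least integer for which $h=2^{-k-1}y$ is at most
$\eps/(4+4y)$. Then $h\ge\eps/(8+8y)$. We define
\[
\theta=h\eta,\qquad P=I-hK_\eta,\qquad Z=(I+hR_\eta)^{-1}(I-hR_\eta).
\]
The matrices $P$ and $Z$ are nonnegative with norms at most $1-\theta$, and
$k+\log(1/\theta)=O(L)$. Since $\|R_\eta\|\le2$, we have
$\|Z-e^{-2hR_\eta}\|=O(h^2)$. Both of these matrices are substochastic, so
$\|Z^{2^k}-e^{-yR_\eta}\|=O(hy)=O(\eps)$. It therefore suffices to approximate
\[
W=\begin{bmatrix}I\\ \Phi_\eta\end{bmatrix}Z^{2^k}.
\]

We first write the doubling algorithm of \cite{glx06} in terms of $\mathcal T$.
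For a matrix $S$ partitioned like $K$, let $S^{\rm d}$ be its block diagonal
part and $S^{\rm o}=S-S^{\rm d}$. Define
$S_j=\left[\begin{smallmatrix}E_j&G_j\\ H_j&F_j\end{smallmatrix}\right]$ by
\begin{equation}\label{sda}
S_0=\mathcal T\left(\frac12\begin{bmatrix}P&P\\ P&P\end{bmatrix}\right),\qquad
S_{j+1}=\mathcal T\left(\begin{bmatrix}S_j^{\rm o}&S_j^{\rm d}\\
S_j^{\rm d}&S_j^{\rm o}\end{bmatrix}\right).
\end{equation}
By Lemma \ref{el}(i), $S_j\ge0$ and $\|S_j\|\le1-\theta$. We verify the usual
relation
\begin{equation}\label{rel}
S_j\begin{bmatrix}I\\ \Phi_\eta Z_j\end{bmatrix}
=\begin{bmatrix}Z_j\\ \Phi_\eta\end{bmatrix},\qquad Z_j=Z^{2^j}.
\end{equation}
We have $S_0=(2I-P)^{-1}P=(I+hK_\eta)^{-1}(I-hK_\eta)$. So for $j=0$ the
relation follows from \eqref{inv} and $I-Z=hR_\eta(I+Z)$. If it holds for $j$,
then the matrices
\[
V_1=\begin{bmatrix}I\\ \Phi_\eta Z_j^2\end{bmatrix},\qquad
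V_2=\begin{bmatrix}Z_j\\ \Phi_\eta Z_j\end{bmatrix}
\]
satisfy
\[
S_j^{\rm d}V_1+S_j^{\rm o}V_2=V_2,\qquad
S_j^{\rm o}V_1+S_j^{\rm d}V_2=\begin{bmatrix}Z_j^2\\ \Phi_\eta\end{bmatrix}.
\]
Eliminating $V_2$ gives \eqref{rel} for $j+1$.

The second block row of \eqref{rel} shows that
$\|\Phi_\eta-H_j\|\le(1-\theta)^{2^j}$, and hence that
$\|\Phi_\eta\|\le1-\theta$. The first block row, with $j=k$, shows that
\begin{equation}\label{last}
W=\mathcal A(U),\qquad
U=\left[\begin{array}{c|cc}0&0&0\\ \hline E_k&0&G_k\\ 0&\Phi_\eta&0\end{array}\right],
\end{equation}
where the diagonal blocks have orders $n$ and $N$. Note that
$\|U\|\le1-\theta$.

We now turn these formulas into a program. Choose integers $p\ge k$ and $q$,
with $p=O(L)$ and $q=O(L^2)$, such that
\[
(1-\theta)^{2^p}\le\eps\theta,\qquad (p+1)2^{-q}\theta^{-p-2}\le\eps .
\]
Define $\wh S_0,\dots,\wh S_p$ by \eqref{sda}, with each $\mathcal T(V)$
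replaced by $V^{(q)}_{11}$. By Lemma \ref{el} and induction, $\wh S_j\ge0$,
$\|\wh S_j\|\le1-\theta$, and
\[
\|\wh S_j-S_j\|\le(j+1)2^{-q}\theta^{-j-1}\le\eps\theta .
\]
Let $\wh U$ be the matrix in \eqref{last} with the blocks $\wh E_k$, $\wh G_k$,
$\wh H_p$ in place of $E_k$, $G_k$, $\Phi_\eta$. Then
$\|\wh U-U\|\le2\eps\theta$, and Lemma \ref{el} gives
\[
\|\wh U^{(q)}_{21}-W\|\le3\eps .
\]

Finally we assign weights. Let $u$ be the vector that Lemma \ref{wts} provides
for $P$, and let $u_1$ consist of its first $n$ entries. (If $u$ is not found,
we return $X=0$.) The first argument of $\mathcal T$ in \eqref{sda} is an input
with $O(s)$ nonzero entries, and it is balanced for the weights $(u,u)$.

Suppose that $\wh S_j$ has been obtained with the weights $u$. The next
argument of $\mathcal T$ has four block rows and columns, of sizes $n,m,n,m$.
Its block rows $1,4$ and block columns $3,2$ contain one copy of $\wh S_j$, its
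block rows $3,2$ and block columns $1,4$ contain another, and all other blocks
are zero. It is thus obtained from $\wh S_j\oplus\wh S_j$ by permutations of
rows and columns that preserve the weights $(u,u)$. By Lemma \ref{el}(iii),
$\wh S_{j+1}$ is obtained in $O(q)$ further steps, again with the weights $u$.

Similarly, $\wh U$ is obtained from $\wh S_k\oplus\wh S_p$, with the weights
$(u_1,u)$, by selecting and permuting blocks and adding zero rows. All these
rearrangements are products with balanced matrices of zeros and ones. Hence
$\wh U^{(q)}_{21}$ is the last member of a program of length $O(pq)=O(L^3)$.
Its matrices have at most $3N$ rows and columns, its inputs have $O(s+NL^3)$
nonzero entries, and its weight ratios are $O(2^qN/\theta)$. Theorem
\ref{prog} completes the proof.
\end{proof}

The algorithm does not use $b$. This has two consequences.

\begin{cor}\label{cons}
Under the assumptions of Theorem \ref{main}, and within the same bounds on cost
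and sparsity, $X$ can be computed so that
\begin{enumerate}
\item[\rm (i)] $\max_{i,j}|X_{ij}-\Gamma(y)_{ij}|\le\eps$ with probability at
least $1-\zeta$;
\item[\rm (ii)] $\|\EE X-\Gamma(y)\|\le\eps+2\zeta$.
\end{enumerate}
\end{cor}

\begin{proof}
For (i), use the failure probability $\zeta/n$ and let $b$ run through the unit
vectors. Since $X$ and $\Gamma(y)$ are substochastic, we have
$\|(\EE X-\Gamma(y))b\|\le(\eps+2\zeta)\|b\|$ for every $b$, which is (ii).
\end{proof}

By (ii), a state drawn from the $i$th row of $X$ has nearly the true first
passage distribution in total variation, for every $i$. The missing mass of the
row stands for the event that no passage occurs. Interchanging the two groups
of states gives the same results for the minimal nonnegative solution $\Psi$ of
the dual equation $YBY-YA-DY+C=0$, and for $e^{-y(A-B\Psi)}$.

\section{Some limiting examples}

The examples in this section explain the form of Theorem \ref{main}.

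Take $A=I_m$ and $C=0$. Let the first column of $B$ be $\one$, let the first
row of $D$ be $(1,-\frac1{n-1},\dots,-\frac1{n-1})$, and let all other entries
of $B$ and $D$ be zero. Then $K$ is singular and reducible, $K\one=0$,
$s=O(N)$, and we can take $\kappa=8$. Every row of $\Phi=B(I+D)^{-1}$ equals
\[
\Big(\frac12,\ \frac1{2(n-1)},\ \dots,\ \frac1{2(n-1)}\Big).
\]
A matrix $X$ with $\|X-\Phi\|<1/4$ must have more than $m(n-1)/2$ nonzero
entries. So no sparse matrix is accurate for all $b$ simultaneously. In this
example all left null vectors of $K$ vanish on the last $m$ states, and an
error bound weighted by a stationary distribution says nothing about $\Phi$.

Next let $N$ be even and $P=\one\one^T/N$, and let $b$ be the indicator vector
of $N/2$ states, not including the first. Let $\wt P$ be the transition matrix
of a $d$-regular expander with $d\le N/2$ and $\|\wt P-P\|_2=O(d^{-1/2})$. We
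can number its vertices so that all neighbours of the first vertex lie in the
support of $b$. Then $(\wt Pb-Pb)_1=1/2$. Thus, even for uniform weights, the
first condition in \eqref{appr} alone does not control a given row until
$\delta$ is of order $N^{-1/2}$.

The last example concerns the polynomial dependence on $1/\eps$. To our
knowledge, no algorithm detects triangles in graphs on $d$ vertices in
$d^{2+o(1)}$ operations.

\begin{prop}\label{tri}
If the cost in Theorem \ref{main}, for $y=0$ and $\zeta=1/3$, could be reduced
to $s\,(N\kappa/\eps)^{o(1)}$, then a randomized algorithm could decide in
$d^{2+o(1)}$ operations whether a graph on $d$ vertices contains a triangle.
\end{prop}

\begin{proof}
Let $(a_{ij})$ be the adjacency matrix, and put $M=\lceil14\log d\rceil$ and
$k_r=Mr^2$ for $1\le r\le d$. We describe a chain in which all holding times
have rate $1$. Its rising states are the $k_d$ positions of a path and one
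state for each vertex. Its falling states are a second copy of these.

The chain starts at position $1$ of the rising path and moves forward. At
position $k_r$ it leaves the path with probability $1/(d-r+1)$, so that $r$ is
uniformly distributed. It then chooses a vertex $i$ uniformly and moves to the
rising state $i$ if $a_{ri}=1$. From there it chooses $j$ uniformly and moves
to the falling state $j$ if $a_{ij}=1$. From there it chooses $r'$ uniformly
and moves to position $k_{r'}$ of the falling path if $a_{jr'}=1$. It is killed
whenever one of these tests fails. Finally it moves backward along the falling
path, and it is killed on leaving position $1$.

We have $s=O(d^2\log d)$. No state is visited twice, so $K$ is nonsingular and
we can take $\kappa=2N$. The level returns to zero at position $1$ of the
falling path precisely when exactly $k_{r'}$ falling holding times are completed
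within the sum of $k_r+1$ rising ones. So the entry of $\Phi$ that belongs to
the first positions of the two paths is
\[
d^{-4}\sum_{r,i,j,r'}a_{ri}a_{ij}a_{jr'}\,\rho_{rr'},\qquad
\rho_{rr'}=\binom{k_r+k_{r'}}{k_r}2^{-k_r-k_{r'}-1}.
\]
We have $\rho_{rr}\ge1/(4\sqrt{k_r})$. For $r\ne r'$, Hoeffding's inequality
gives
\[
\rho_{rr'}\le\exp\Big(-\frac{(k_r-k_{r'})^2}{2(k_r+k_{r'})}\Big)
\le e^{-M/2}\le d^{-7}.
\]
The entry is therefore at least $1/(4d^5\sqrt M)$ if the graph has a triangle,
and at most $d^{-7}$ otherwise. For large $d$, the accuracy $\eps=d^{-6}$
separates the two cases.
\end{proof}

\section{Conclusions}

For every regular $M$-matrix with a known vector $v$, the minimal nonnegative
solution of \eqref{NARE} and the first passage matrices \eqref{Gam} can be
approximated by sparse matrices, with an additive error bound in every row for
any fixed right-hand side. For fixed accuracy, and for $\kappa$ and $y\|K\|$
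polynomial in $N$, the cost is nearly linear in the number of nonzero
coefficients. Reducible and critical equations need no separate algorithm. The
main tool is Theorem \ref{stab}, which also applies to powers of arbitrary
substochastic matrices.

These are complexity results in exact arithmetic. The powers of the logarithms
are large, and we have made no analysis of rounding errors and no numerical
experiments. Proposition \ref{tri} indicates that a power of $1/\eps$ cannot be
avoided. We do not know whether $\eps^{-4}$ can be reduced to $\eps^{-2}$, or
whether the logarithmic dependence on $\kappa$ can be removed.

\end{document}
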